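# A Polynomial-Time Reduction of Convex Polynomial GNEPs to NEPs Under Debreu's Continuity Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Debreu's existence theorem for generalized Nash equilibrium problems (GNEPs) requires continuous feasible-set maps but no constraint qualification. The known explicit reductions to standard Nash equilibrium problems (NEPs) do require one. We close this gap for convex games with bounded strategy sets and rational polynomial data, including semidefinite constraints. If the feasible-set maps are continuous with non-empty values, one can compute in polynomial time a compact convex NEP whose equilibria project exactly onto those of the GNEP. This holds even if no equilibrium has Lagrange multipliers. We prove the same for quasi-variational inequalities and deduce that exact equilibrium computation for these games is FIXP-complete. Without continuity, an equivalent compact convex NEP exists if and only if the equilibrium set is non-empty and closed. It can then be chosen of polynomial size, with the coordinates of one equilibrium as real coefficients.

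2020 *Mathematics Subject Classification.* 91A10, 90C33, 90C22, 68Q17, 14P10.

*Key words and phrases.* Generalized Nash equilibrium problems, Quasi-variational inequalities, Exact penalization, Facial reduction, FIXP.

## 1. Introduction

In a generalized Nash equilibrium problem (GNEP), the feasible set of a player depends on the decisions of her rivals. Debreu (1952) proved that a compact convex game of this kind has an equilibrium if the feasible sets are non-empty and vary continuously. This hypothesis concerns the sets, not the inequalities that describe them. It does not give Lagrange multipliers, let alone bounded ones.

Are these games harder than standard Nash equilibrium problems (NEPs)? Lefebvre, Salas, and Schmidt (2025) showed that many are not. For coupling constraints $g_\nu\le 0$, they let player $\nu$ minimize $\theta_\nu+\rho\lambda_\nu^\top g_\nu$, while an extra player maximizes $\sum_\nu\lambda_\nu^\top g_\nu$ over $0\le\lambda\le1$. For always-feasible linear games, and for smooth convex games under a Slater-type condition, some finite $\rho$ preserves the equilibria. They leave open how far such reductions reach, and they note that efficiency depends on finding $\rho$.

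Both issues are real. Under Debreu's hypothesis there may be no valid $\rho$. Under Slater's condition, every valid $\rho$ may have exponentially many digits; see Example 2.1.

### 1.1. Our Contributions

We consider convex GNEPs with bounded strategy sets and rational polynomial data. The constraints may be convex polynomial inequalities, linear matrix inequalities, or convex polynomial matrix inequalities. For this class we prove the following.

1. Under Debreu's hypothesis alone, an equivalent compact convex NEP can be computed in polynomial time (Theorem 6.1). Each original player minimizes a Lagrangian of her original problem. If there are at least two players, one extra player suffices (Corollary 6.1).
2. Under the same hypothesis, a quasi-variational inequality (QVI) reduces in polynomial time to a polynomial variational inequality (VI) over a box (Theorem 7.1). Computing an exact equilibrium is therefore FIXP-complete, and so exactly as hard as for three-player finite games (Corollary 7.1).
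3. Without continuity or feasibility assumptions, an equivalent compact convex NEP exists if and only if the equilibrium set is non-empty and closed. In that case there is one of polynomial size, which uses one equilibrium as a vector of real coefficients (Theorem 8.1).

The idea is to make the weight $\varepsilon=1/\rho$ a decision variable. It is set to a high power of a *residual*, a quantity that vanishes exactly at the equilibria. An equilibrium of the penalized game with $\varepsilon>0$ would then be more accurate than its own residual allows.

The main work is to build a residual of polynomial size from bounded variables. An exact optimality test must distinguish zero from arbitrarily small numbers, so no fixed tolerance works at all equilibria. We show that, on a closed subset of $\mathbb R^n$, an explicit update rule finds a sufficient tolerance within $n+1$ attempts (Proposition 4.1).

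The reduction is exact but numerically degenerate. We make no claim about approximate equilibria or about non-polynomial data.

### 1.2. Literature Review

Exact penalization of GNEPs goes back to Facchinei and Pang (2006). It was developed by Facchinei and Kanzow (2010) and Ba and Pang (2022), among others, using constraint qualifications, growth conditions, or error bounds. The form of our game is taken from Lefebvre et al. (2025), whose theorem also covers smooth data that are not polynomial.

Etessami and Yannakakis (2010) introduced FIXP and proved that three-player finite games are complete for it. The closest complexity result is by Filos-Ratsikas et al. (2021). Their OPT-gate solves convex programs that satisfy a variant of Slater's condition, and they use it to place the concave games of Rosen (1965) in FIXP. Our gadgets are a VI version of their pseudogates. Papadimitriou et al. (2023) treat approximate equilibria, using Lipschitz correspondences whose values contain a ball. Etessami et al. (2014) replace a limit by a doubly exponentially small parameter, which yields points near an exact solution.

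Every non-empty compact semialgebraic subset of the unit cube is a projection of the equilibrium set of a finite game (Levy 2016; Vigeral and Viossat 2016). With quantifier elimination, this gives *some* equivalent NEP whenever the equilibrium set is non-empty and closed. It gives no polynomial bound on the size of that NEP.

Our optimality test is a form of facial reduction (Abrams and Kerzner 1978; Borwein and Wolkowicz 1981). Exact duals such as that of Ramana (1997) also certify optimality without constraint qualifications, but their variables are unbounded. The estimates in Section 3 are of a known type. See Koiran (1999) for rapidly varying sequences as substitutes for generic points, and Solernó (1991) and Basu and Mohammad-Nezhad (2024) for effective Łojasiewicz inequalities.

### 1.3. Organization of the Paper

Section 2 fixes the setting. Sections 3 and 4 construct residuals from exact membership tests, and Section 5 supplies such a test for equilibria. The reduction is proved in Section 6 and carried over to QVIs in Section 7. Section 8 treats games without continuity, and Section 9 concludes.

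## 2. Problem Statement

Let $\mathbb S^m$ be the space of symmetric $m\times m$ matrices. A polynomial map $G:\mathbb R^k\to\mathbb S^m$ is *convex* if $z\mapsto v^\top G(z)v$ is convex on $\mathbb R^k$ for every $v$. For diagonal $G$, the constraint $G(z)\preceq0$ is a system of convex polynomial inequalities. For affine $G$, it is a linear matrix inequality.

Player $\nu\in[N]$ solves

$$\min_{x^\nu}\ \{\theta_\nu(x^\nu,x^{-\nu}) : x^\nu\in X^\nu\cap K^\nu(x^{-\nu})\},\tag{$\mathcal P_\nu$}$$

where

$$X^\nu=\{z\in[-1,1]^{n_\nu}:B_\nu(z)\preceq0\},\qquad K^\nu(x^{-\nu})=\{z:G_\nu(z,x^{-\nu})\preceq0\},$$

and $G_\nu$ takes values in $\mathbb S^{m_\nu}$. We put $n=\sum_\nu n_\nu$ and $X=\prod_\nu X^\nu$, and we denote the set of equilibria by $\mathcal E_{\rm GNEP}$.

An NEP is *equivalent* to this game if its equilibrium set projects onto $\mathcal E_{\rm GNEP}$. It is *compact convex* if its strategy sets are non-empty, compact, and convex, and its objectives are continuous and convex in each player's own variables.

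**Standing Assumption** (Convex Polynomial Data). All $\theta_\nu$, $B_\nu$, and $G_\nu$ are polynomial with rational coefficients. Each $B_\nu$ is convex and each $X^\nu$ is non-empty. For every $x^{-\nu}\in X^{-\nu}$, the map $G_\nu(\cdot,x^{-\nu})$ is convex and $\theta_\nu(\cdot,x^{-\nu})$ is convex on $X^\nu$.

Polynomials are encoded as lists of monomials with unary exponents. All assumptions are promises that our algorithms do not check. Debreu's hypothesis reads as follows; upper semicontinuity is automatic.

**Assumption 2.1** (Continuity). For every $\nu$, the map $x^{-\nu}\mapsto X^\nu\cap K^\nu(x^{-\nu})$ has non-empty values and is lower semicontinuous on $X^{-\nu}$.

**Example 2.1.** Let $k\ge2$ and $\alpha\in\{0,1/2\}$. Two players solve

$$\min_{y\in[-1,1]}\{-y: y^2\le t_k\},\qquad \min_{t\in[-1,1]^k}\{t_k: t_1\ge\alpha,\ t_{i+1}\ge t_i^2\text{ for } i<k\}.$$

Assumption 2.1 holds, and the unique equilibrium has $y=\alpha^{2^{k-2}}$. This $y$ minimizes $-y+\rho\lambda(y^2-t_k)$ over $[-1,1]$ only if $2\rho\lambda y=1$.

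For $\alpha=1/2$, the first player has a Slater point for every strategy of the second. Nevertheless, $\lambda\le1$ forces $\rho\ge2^{2^{k-2}-1}$. For $\alpha=0$, no multiplier exists and no $\rho$ works.

We also consider QVIs. Let $X=\{x\in[-1,1]^n:B(x)\preceq0\}$ be non-empty and let $K(x)=\{y:G(x,y)\preceq0\}$. The problem is to find

$$x\in X\cap K(x)\quad\text{with}\quad F(x)^\top(y-x)\ge0\quad\text{for all }y\in X\cap K(x).\tag{1}$$

We always assume that $F$, $B$, and $G$ are rational polynomial maps, that $B$ is convex, and that $G(x,\cdot)$ is convex for $x\in X$. The solution set is $\mathrm{SOL}(1)$. By convexity, $\mathcal E_{\rm GNEP}=\mathrm{SOL}(1)$ for

$$F=(\nabla_{x^\nu}\theta_\nu)_\nu,\qquad G(x,y)=\operatorname{diag}\big(G_\nu(y^\nu,x^{-\nu})\big)_\nu .$$

**Notation.** We write $\langle A,C\rangle=\operatorname{tr}(AC)$, $\|A\|$ for the spectral norm, and $U_m=\{\Lambda\in\mathbb S^m:0\preceq\Lambda\preceq I\}$. A *box* is a product of intervals $[0,1]$ or $[-1,1]$. The projections onto $[-1,1]$ and $[0,1]$ are $\operatorname{clip}$ and $\operatorname{clip}_+$.

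A statement holds *for $1\gg\delta_1\gg\dots\gg\delta_\ell$* if it holds for all sufficiently small $\delta_1>0$, all $\delta_2>0$ sufficiently small in terms of $\delta_1$, and so on. Each occurrence of $\operatorname{poly}(s)$ denotes a fixed polynomial that does not depend on the instance.

## 3. Semialgebraic Estimates

A set $S\subseteq\mathbb R^k$ has *complexity at most $s$* if $k\le s$ and $S$ is a Boolean combination of sign conditions on at most $2^s$ integer polynomials, each of degree at most $2^s$ and norm at most $2^{2^s}$. The norm is the sum of the absolute values of the coefficients.

We use effective quantifier elimination (Basu et al. 2006, Theorem 14.16). Consider a formula with $r$ integer polynomials of degree at most $d\ge2$ and bit size at most $\tau$, with $\ell$ free variables and one block of $k$ quantified variables. It is equivalent to a quantifier-free formula with $(rd)^{O(k\ell)}$ polynomials of degree $d^{O(k)}$ and bit size $\tau d^{O(k\ell)}$.

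Thus, applying a bounded number of quantifier blocks to a set of complexity $s$ gives a set of complexity $\operatorname{poly}(s)$. Our algorithms use only this bound. They never carry out the elimination.

**Lemma 3.1.** *Let $S\subseteq\mathbb R^k$ have complexity at most $s$, and let $d\ge2^s$. Then the set*

$$\Omega_d=\{t\in\mathbb R^k: 0<t_1\le2^{-d-1},\ \ 0<t_{j+1}\le t_j^{d+1}\text{ for }j<k\}$$

*is either contained in $S$ or disjoint from $S$.*

*Proof.* Order monomials by the exponent of $t_k$, then by that of $t_{k-1}$, and so on. Let $P\ne0$ be a polynomial in the description of $S$, and let $t^e$ be its least monomial. For another monomial $t^f$ of $P$, let $j$ be the largest index with $f_j\neq e_j$, so that $f_j>e_j$.

Let $t\in\Omega_d$. If $j=1$, then $t^f/t^e\le t_1$. If $j>1$, then $t^f/t^e\le t_jt_{j-1}^{-d}\le t_1$. Hence the other terms of $P$ sum in absolute value to at most $2^dt_1t^e\le t^e/2$. The coefficient of $t^e$ is a nonzero integer, so $P$ has constant sign on $\Omega_d$. □

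**Lemma 3.2.** *Let $S\subseteq[0,1]^2$ have complexity at most $s$. Suppose that $b_i\to0$ for every sequence $(a_i,b_i)\in S$ with $a_i\to0$. Then, for a power of two $D=2^{\operatorname{poly}(s)}$ depending only on $s$,*

$$a>(b/2)^D\quad\text{for all }(a,b)\in S\text{ with }b>0.$$

*Proof.* The set

$$S'=\{(b,a):\text{there is }(a',b')\in S\text{ with }a'\le a,\ b'\ge b\}$$

has complexity $\operatorname{poly}(s)$. Choose $d=2^{\operatorname{poly}(s)}$ for $S'$ as in Lemma 3.1. By hypothesis, $(2^{-d-1},a)\notin S'$ for small $a>0$. Therefore $\Omega_d\cap S'=\emptyset$.

Given $(a,b)\in S$ with $b>0$, put $\beta=2^{-d-1}b$. The point $(\beta,\beta^{d+1})$ lies in $\Omega_d$ and hence not in $S'$. Thus $a>\beta^{d+1}\ge(b/2)^{(d+1)^2}$. □

## 4. Residuals of Closed Sets

A *gadget* has an input $x$ ranging over a box. It consists of a box $W\subseteq\mathbb R^k$, a rational polynomial map $H(x,u)\in\mathbb R^k$, and a list of output coordinates of $u$. A *state* at $x$ is a point $u\in W$ with

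$$H(x,u)^\top(u'-u)\ge0\quad\text{for all }u'\in W.\tag{2}$$

Equivalently, $u_i$ is at its lower bound whenever $H_i>0$, and at its upper bound whenever $H_i<0$. We call $H_i$ the *component* of $u_i$.

We identify a gadget with the set-valued map that sends $x$ to the outputs of its states. By Brouwer's theorem, its values are non-empty. Its graph is compact and has complexity polynomial in the encoding length, or *size*, of the gadget.

Since (2) is a coordinatewise condition, gadgets can be composed by concatenating their variables and components. We use two further operations.

- *Gates.* Let $a$ and $b$ be polynomials in the existing variables. A new variable $w\in[-1,1]$ with component $bw-a$ equals $\operatorname{clip}(a/b)$ whenever $b>0$. The range $[0,1]$ gives $\operatorname{clip}_+(a/b)$. In particular, $j$ gates compute $t^{2^j}$ for $t\in[0,1]$.
- *Feedback.* An input $w$ can be made a state variable by giving it a component. If $w'$ is an output with the same range, the component $w-w'$ imposes exactly $w=w'$.

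**Definition 4.1.** Let $E$ be a subset of a box in $\mathbb R^n$. A *residual* for $E$ is a gadget $R$ with one output in $[0,1]$ such that $R(x)=\{0\}$ for $x\in E$ and $0\notin R(x)$ for $x\notin E$.

A *test* for $E$ is a gadget $T$ with one output in $[0,1]$ and additional inputs $\delta\in[0,1]^\ell$, called *tolerances*, such that:

- (T1) If all $\delta_i>0$ and $0\in T(x,\delta)$, then $x\in E$.
- (T2) If $x\in E$, then $T(x,\delta)=\{0\}$ for $1\gg\delta_1\gg\dots\gg\delta_\ell$.

In (T2), the required smallness may depend on $x$ without any uniform bound. The next result shows that this is harmless if $E$ is closed.

**Proposition 4.1.** *From a test for a closed set $E$, one can compute a residual for $E$ in polynomial time.*

*Proof.* Let $s$ be the size of the test $T$. The set $Z=\{(x,\delta):T(x,\delta)=\{0\}\}$ has complexity $\operatorname{poly}(s)$. So does $E$, since $x\in E$ if and only if $0\in T(x,\delta)$ for some positive $\delta$.

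*Step 1: One tolerance suffices.* Let $q=2^{\operatorname{poly}(s)}$ be a power of two exceeding the degrees of the polynomials that describe $Z$. Fix $x\in E$ and one such polynomial $P$. Unless $P(x,\cdot)$ is zero, it has a least monomial in the order used for Lemma 3.1. The coefficient of this monomial determines the sign of $P(x,\delta)$ for $1\gg\delta_1\gg\dots\gg\delta_\ell$.

It also determines the sign at $\delta=(\eta,\eta^q,\dots,\eta^{q^{\ell-1}})$ for small $\eta>0$, because this substitution strictly preserves the order of monomials with exponents below $q$. The substitution therefore gives a test of polynomial size with a single tolerance $\eta$. From now on, $T$ and $Z$ refer to this test.

*Step 2: A failed test reveals a small nonzero polynomial value.* Describe $Z$ by polynomials $P(x,\eta)$ of degree at most $d$ and norm at most $2^d$, where $d=2^{\operatorname{poly}(s)}$. Let $\mathcal Q\subset\mathbb Z[x]$ be the set of their coefficients with respect to $\eta$. We claim that there is $D=2^{\operatorname{poly}(s)}$ with the following property. Whenever $x\in E$, $\eta\in(0,1]$, and $0<r\in T(x,\eta)$, some $Q\in\mathcal Q$ satisfies

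$$(\eta r/2)^D<|Q(x)|<2^{d+1}\eta.\tag{3}$$

Suppose first that $x\in E$, $\eta>0$, and each $Q\in\mathcal Q$ has either $Q(x)=0$ or $|Q(x)|\ge2^{d+1}\eta$. Then the lowest nonzero term of each nonzero $P(x,\cdot)$ dominates on $(0,\eta]$. All signs are thus constant on this interval, and (T2) gives $T(x,\eta)=\{0\}$.

For $\mathcal Z\subseteq\mathcal Q$, now consider

$$C_{\mathcal Z}=\{(x,\eta,r): x\in E,\ \eta\in[0,1],\ r\in T(x,\eta),\ |Q(x)|\ge2^{d+1}\eta\text{ for all }Q\in\mathcal Q\setminus\mathcal Z\}.$$

This set is compact because $E$ is closed. On it, put

$$a=2^{-d}\max_{Q\in\mathcal Z}|Q(x)|,\qquad b=\eta r,$$

with $\max\emptyset=0$. By the previous paragraph, $a=0$ implies $b=0$. The set of pairs $(a,b)$ is compact, so it satisfies the hypothesis of Lemma 3.2. Its complexity is $\operatorname{poly}(s)$, uniformly in $\mathcal Z$. Hence $a>(b/2)^D$ whenever $b>0$, with $D$ independent of $\mathcal Z$. Taking $\mathcal Z=\{Q:|Q(x)|<2^{d+1}\eta\}$ proves (3).

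*Step 3: This can happen on at most $n$ scales.* For $Q_0,\dots,Q_n\in\mathcal Q$, the set

$$\{(|Q_0(x)|,\dots,|Q_n(x)|):x\in\mathbb R^n\}\subseteq\mathbb R^{n+1}\tag{4}$$

has empty interior and complexity $\operatorname{poly}(s)$. Each $\Omega_{d'}$ has non-empty interior. By Lemma 3.1, there is $d'=2^{\operatorname{poly}(s)}$ such that all sets (4) are disjoint from $\Omega_{d'}$.

Choose a power of two $J=2^{\operatorname{poly}(s)}$ with $J\ge d+1+D(d'+1)$. Compose $n+1$ copies of $T$ according to

$$\eta_0=2^{-J},\qquad r_j\in T(x,\eta_j),\qquad \eta_{j+1}=(\eta_jr_j/2)^J\quad(j=0,\dots,n),\tag{5}$$

and output $\eta_{n+1}$. By repeated squaring, this gadget has polynomial size.

If $\eta_{n+1}=0$, then the first $j$ with $r_j=0$ has $\eta_j>0$. So $x\in E$ by (T1).

Conversely, suppose that $x\in E$ and $\eta_{n+1}>0$. Then all $\beta_j:=\eta_jr_j/2$ lie in $(0,1/2]$. Choose $Q_j$ by (3) and put $t_j=|Q_j(x)|>0$. We obtain $t_0<2^{d+1-J}\le2^{-d'-1}$ and, for $j<n$,

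$$t_{j+1}<2^{d+1}\beta_j^J\le\beta_j^{D(d'+1)}<t_j^{d'+1}.$$

Thus $(t_0,\dots,t_n)\in\Omega_{d'}$, a contradiction. □

We obtain tests from algorithms. A *program* is a list of instructions on real registers, the first of which hold $x$ and tolerances $\delta\in(0,1]^\ell$. Each instruction fills new registers with one of the following:

- a rational constant;
- the sum or product of two earlier registers;
- the reciprocal of an earlier register that is guaranteed to be positive;
- the indicator $\mathbf 1[a>0]$ of an earlier register $a$;
- an output of a gadget called at earlier registers, clipped to its input box.

The size of a program includes the sizes of the gadgets it calls. Conditional assignments are products with indicators, so Gaussian elimination with pivoting is a program of polynomial size.

A *run* is a list of register values consistent with the instructions. A program *recognizes* $E$ if two conditions hold. First, every run whose last register is $1$ has $x\in E$. Second, for $x\in E$ and $1\gg\delta_1\gg\dots\gg\delta_\ell$, there is exactly one run and its last register is $1$.

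**Lemma 4.1.** *From a program that recognizes $E$, one can compute a test for $E$ in polynomial time. If $E$ is closed, one can therefore compute a residual in polynomial time.*

*Proof.* Add a last tolerance $\eta$. Represent each register $c$ by a variable $\hat c\in[-1,1]$, intended to equal $\eta c$. Use the following gates and error terms.

| Instruction | Gates | Error |
|---|---|---|
| $c$ an input or constant | $\hat c=\operatorname{clip}(\eta c)$ | $\hat c-\eta c$ |
| $c=a+b$ | $\hat c=\operatorname{clip}(\hat a+\hat b)$ | $\hat c-\hat a-\hat b$ |
| $c=ab$ | $\hat c=\operatorname{clip}(\hat a\hat b/\eta)$ | $\eta\hat c-\hat a\hat b$ |
| $c=1/a$ | $\hat c=\operatorname{clip}(\eta^2/\hat a)$ | $\hat a\hat c-\eta^2$ |
| $c=\mathbf 1[a>0]$ | $t=\operatorname{clip}_+(\hat a/\eta^2)$, $\hat c=\eta t$ | $t(1-t)$ |

For a call, feed the clipped quotients $\hat a/\eta$ to a copy of the gadget and multiply its outputs by $\eta$. Add the error $\hat c-\eta$ for the last register. The output of the test is $\operatorname{clip}_+$ of the sum of the squared errors.

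If all tolerances are positive and the output is zero, the numbers $\hat c/\eta$ form a run ending in $1$. This gives (T1).

For (T2), fix $x\in E$ and $\delta$ for which the run is unique and ends in $1$. Let $\eta>0$ be so small that $\eta|c|\le1$ for all registers $c$, and $\eta\le a$ for all positive registers $a$. Every call on this run has a unique output, since a different output would extend to a different run. By induction over the instructions, every state has $\hat c=\eta c$ for all $c$, and all errors vanish. □

## 5. Optimality Without Constraint Qualifications

We now construct a program that recognizes $\mathrm{SOL}(1)$. Its calls solve the problem

$$\min_{\Lambda\in U_m}\ f(\Lambda):=\sum_{i=1}^q(\langle A_i,\Lambda\rangle-b_i)^2+\langle C,\Lambda\rangle.\tag{6}$$

**Lemma 5.1.** *One can compute in time $\operatorname{poly}(m+q)$ a gadget whose outputs, on data $A_i,b_i,C$ with entries in $[-1,1]$, are exactly the minimizers of (6).*

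*Proof.* We first compute the spectral norm. Let $Y\in\mathbb S^m$ have entries in $[-1,1]$, and let $t\in[0,1]$. A symmetric matrix $A$ is positive semidefinite, respectively positive definite, if and only if all coefficients of $\det(\lambda I+A)$ are nonnegative, respectively positive. Applying this to $mtI\pm Y$, we see that programs without calls recognize the closed sets

$$\{(Y,t):\|Y\|\le mt\}\quad\text{and}\quad\{(Y,t):\|Y\|\ge mt\}.$$

Let $r_1$ and $r_2$ be the outputs of their residuals, and give $t$ the component $r_2-r_1$. If $mt>\|Y\|$, this component is positive and forces $t=0$, which is impossible. If $mt<\|Y\|$, it forces $t=1$, which contradicts $\|Y\|\le m$. Thus $mt=\|Y\|$ in every state. Further gates compute $\tilde Y=Y/\max\{1,\|Y\|\}$.

Next, let $A\in\mathbb S^m$ with $\|A\|\le1$. By feedback, impose

$$Y=\tfrac12\big(I-A^2+\tilde Y^2\big).$$

The right-hand side lies in $U_m$, so no clipping occurs and $\tilde Y=Y$. Hence $I-Y\succeq0$ and $(I-Y)^2=A^2$. This computes $|A|:=(A^2)^{1/2}$. After rescaling, it applies to matrices with any known norm bound.

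Finally, the Euclidean projection onto $U_m$ is $\Pi(A)=\frac12(I+|A|-|A-I|)$. Impose $\Lambda=\Pi(\Lambda-\nabla f(\Lambda))$ by feedback. Since $f$ is convex, this equation characterizes its minimizers over $U_m$. □

A program can rescale arbitrary data into $[-1,1]$, dividing $A_i$ and $b_i$ by a large $\sigma$ and $C$ by $\sigma^2$. It can also call a variant of the gadget that outputs only the scaled optimal value. Such a *value call* always has a unique output. A minimizer need not be unique, and the next lemma deals with this.

**Lemma 5.2.** *There is a subprogram of polynomial size that decides whether*

$$S=\{\Lambda\in U_m:\langle A_i,\Lambda\rangle=b_i,\ i\in[q]\}$$

*is empty and, if it is not, returns a point of $S$. Every run with positive tolerances is correct. For fixed data and $1\gg\delta_1\gg\dots\gg\delta_\ell$, the run is unique.*

*Proof.* A value call with $C=0$ decides emptiness. If $S$ is empty, record this and replace the system by $\operatorname{tr}\Lambda=0$.

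Now treat the entries $\Lambda_{kl}$ in turn, each with a fresh tolerance $\delta$. For the current system, compute

$$w^\pm=\min_{\Lambda\in U_m}\ \sum_i(\langle A_i,\Lambda\rangle-b_i)^2\pm\delta\Lambda_{kl},\qquad t=\frac{w^+-w^-}{2\delta}.$$

Add the equation $\Lambda_{kl}=t$ if the system remains feasible, which another value call decides. After the last entry, request a minimizer of (6) with $C=0$. It solves the final system, and hence the one we started from.

Let $[\alpha,\beta]$ be the range of $\Lambda_{kl}$ on the current solution set. By compactness, $w^+/\delta\to\alpha$ and $w^-/\delta\to-\beta$ as $\delta\to0$. If $\alpha<\beta$, the equation is therefore added for all small $\delta$. If $\alpha=\beta$, the entry is already constant. So for $1\gg\delta_1\gg\dots\gg\delta_\ell$, the final system has exactly one solution. All other calls are value calls, and the run is unique. □

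**Proposition 5.1.** *A program that recognizes $\mathrm{SOL}(1)$ can be computed in polynomial time. If $\mathrm{SOL}(1)$ is closed, so can a residual for it.*

*Proof.* Fix $x$. Put $c=F(x)$ and

$$M(y)=\operatorname{diag}\big(G(x,y),\,B(y),\,y_1-1,\,-y_1-1,\,\dots,\,y_n-1,\,-y_n-1\big)\in\mathbb S^m.$$

Then $\mathcal C:=X\cap K(x)=\{y:M(y)\preceq0\}$. The program rejects unless $M(x)\preceq0$. We may thus assume that $x\in\mathcal C$, and in particular that $M$ is convex. Write $M'(h)$ for the derivative of $M$ at $x$ in direction $h$.

*Facial reduction.* The program maintains subspaces $L\subseteq\mathbb R^n$ and $V\subseteq\mathbb R^m$ such that

$$\mathcal C-x\subseteq L,\qquad M(x+h)V=\{0\}\quad\text{for all }h\in L.\tag{7}$$

It starts with $L=\mathbb R^n$ and $V=\{0\}$. In each of $m$ rounds, it applies Lemma 5.2 to the system

$$\Lambda\succeq0,\quad\operatorname{tr}\Lambda=1,\quad\Lambda V=\{0\},\quad\langle\Lambda,M(x)\rangle=0,\quad\langle\Lambda,M'(h)\rangle=0\ \ (h\in L).\tag{8}$$

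If (8) is infeasible, nothing changes. Otherwise, let $v$ be the first nonzero column of the returned $\Lambda$, and put $\varphi(y)=v^\top M(y)v$. Replace $V$ by $V+\mathbb Rv$ and $L$ by

$$L^+=\{h\in L: M'(h)v=0,\ \ h^\top\nabla\varphi\equiv0\}.$$

The polynomial identity here is a linear system in $h$, with one equation for each monomial of $\nabla\varphi$. Gaussian elimination performs the update.

We verify that (7) is preserved. For $y\in\mathcal C$, convexity gives

$$0\ge\langle\Lambda,M(y)\rangle\ge\langle\Lambda,M(x)\rangle+\langle\Lambda,M'(y-x)\rangle=0.$$

Hence $M(y)\Lambda=0$ and $M(y)v=0$. With $h=y-x$, the polynomial $t\mapsto M(x+th)v$ thus vanishes on $[0,1]$, and therefore on $\mathbb R$. It follows that $M'(h)v=0$ and that $\varphi$ is constant on $x+\mathbb Rh$. A finite convex function that is constant on a line is constant on every parallel line (Rockafellar 1970, Corollary 8.6.1). So $h\in L^+$.

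Now let $h\in L^+$ and put $\Psi(t)=M(x+th)$. We have $\Psi''(t)\succeq0$ and $v^\top\Psi''(t)v=0$, so $\Psi''(t)v=0$. Since $\Psi(0)v=\Psi'(0)v=0$, we get $\Psi(1)v=0$. This proves (7) for the new pair.

Each successful round increases $\dim V$, because $v\perp V$. System (8) is infeasible for $V=\mathbb R^m$. It is therefore infeasible after $m$ rounds.

*The final check.* The program accepts if and only if there are $\tau\ge0$ and $\Lambda\succeq0$ with

$$\tau+\operatorname{tr}\Lambda=1,\quad\Lambda V=\{0\},\quad\langle\Lambda,M(x)\rangle=0,\quad\tau c^\top h+\langle\Lambda,M'(h)\rangle=0\ \ (h\in L).\tag{9}$$

This is a value call for the matrix $\operatorname{diag}(\tau,\Lambda)\in U_{m+1}$.

If (9) holds, then $\tau>0$ because (8) is infeasible. For every $y\in\mathcal C$,

$$\tau c^\top(y-x)=-\langle\Lambda,M'(y-x)\rangle\ge-\langle\Lambda,M(y)\rangle\ge0.$$

Thus $x\in\mathrm{SOL}(1)$.

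Suppose that (9) is infeasible. The pairs $\tau\ge0$, $\Lambda\succeq0$ that satisfy its first two conditions form a non-empty compact convex set. The image of this set under the linear map given by the other two conditions misses the origin. Strict separation yields $\mu\in\mathbb R$ and $h\in L$ with

$$\tau c^\top h+\langle\Lambda,\mu M(x)+M'(h)\rangle<0$$

for all these pairs. Hence $c^\top h<0$, and $\mu M(x)+M'(h)$ is negative definite on $V^\perp$. For small $t>0$, the matrix

$$M(x+th)=(1-t\mu)M(x)+t\big(\mu M(x)+M'(h)\big)+O(t^2)$$

is negative definite on $V^\perp$, and it annihilates $V$ by (7). So $x+th\in\mathcal C$, and $x\notin\mathrm{SOL}(1)$.

Every run thus gives the correct answer. Numbering the tolerances in their order of use makes the run unique for $1\gg\delta_1\gg\dots\gg\delta_\ell$. The last claim follows from Lemma 4.1. □

## 6. Continuous Convex Problems

Two short lemmas turn the residual into a game. The first chooses the weight of the objective.

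**Lemma 6.1.** *Let $R$ be a residual for $E\subseteq[-1,1]^n$, and let $\mathcal A\subseteq(0,1]\times[-1,1]^n$ have complexity at most $s$. Suppose that*

$$(\varepsilon_i,x_i)\in\mathcal A,\quad\varepsilon_i\to0,\quad x_i\to x\qquad\Longrightarrow\qquad x\in E.\tag{10}$$

*In time polynomial in $s$ and the size of $R$, one can compute a residual $R^*$ for $E$ such that $(\varepsilon,x)\notin\mathcal A$ whenever $x\notin E$ and $\varepsilon\in R^*(x)$.*

*Proof.* Let $S$ consist of the pairs $(\varepsilon,r)$ with $(\varepsilon,x)\in\mathcal A$ and $r\in R(x)$ for some $x$. The graph of $R$ is compact and $R=\{0\}$ on $E$. So (10) shows that $S$ satisfies the hypothesis of Lemma 3.2. We obtain $\varepsilon>(r/2)^D$ for all $(\varepsilon,r)\in S$ with $r>0$. The gadget that outputs $(r/2)^D$ for $r\in R(x)$ is the required $R^*$. □

**Lemma 6.2.** *For fixed $x$, a point $u$ satisfies (2) if and only if there is $p$ such that $(p,u)$ is an equilibrium of the two-player game*

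$$\max_{p\in[-1,1]^k}p^\top H(x,u),\qquad\min_{u\in W}p^\top u.$$

*Proof.* At an equilibrium, $H_i>0$ forces $p_i=1$, so $u_i$ is at its lower bound. The case $H_i<0$ is symmetric. Conversely, if $u$ satisfies (2), take $p_i=\operatorname{sign}H_i(x,u)$. □

**Theorem 6.1.** *Let the Standing Assumption and Assumption 2.1 hold. One can compute in polynomial time a box $W\subseteq\mathbb R^k$, whose first coordinate $\varepsilon:=u_1$ ranges over $[0,1]$, and a rational polynomial map $H$ with the following property. Consider the compact convex NEP in which player $\nu\in[N]$ solves*

$$\min_{x^\nu\in X^\nu}\ \varepsilon\,\theta_\nu(x^\nu,x^{-\nu})+\langle\Lambda_\nu,G_\nu(x^\nu,x^{-\nu})\rangle,$$

*player $N+1$ solves*

$$\max_{\Lambda_\nu\in U_{m_\nu}\ (\nu\in[N]),\ \ p\in[-1,1]^k}\ \sum_{\nu=1}^N\langle\Lambda_\nu,G_\nu(x)\rangle+p^\top H(x,u),$$

*and player $N+2$ solves $\min_{u\in W}p^\top u$. Its equilibrium set satisfies $\operatorname{proj}_x(\mathcal E_{\rm NEP})=\mathcal E_{\rm GNEP}$.*

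*Proof.* Let $\mathcal A$ be the set of $(\varepsilon,x)\in(0,1]\times X$ such that

$$\langle\Lambda,G_\nu(x)\rangle\le\varepsilon\big(\theta_\nu(z,x^{-\nu})-\theta_\nu(x)\big)\tag{11}$$

for all $\nu$, all $\Lambda\in U_{m_\nu}$, and all $z\in X^\nu\cap K^\nu(x^{-\nu})$. It has polynomial complexity.

We verify (10) for $E=\mathcal E_{\rm GNEP}$. Let $(\varepsilon_i,x_i)\in\mathcal A$ converge to $(0,x)$. The feasible sets are non-empty and $\theta_\nu$ is bounded on $X$. Hence (11) gives $\langle\Lambda,G_\nu(x)\rangle\le0$ for all $\Lambda\in U_{m_\nu}$, that is, $G_\nu(x)\preceq0$.

Given $z\in X^\nu\cap K^\nu(x^{-\nu})$, lower semicontinuity provides $z_i\to z$ with $z_i\in X^\nu\cap K^\nu(x_i^{-\nu})$. Taking $\Lambda=0$ in (11) gives $\theta_\nu(x_i)\le\theta_\nu(z_i,x_i^{-\nu})$. Passing to the limit shows that $x\in\mathcal E_{\rm GNEP}$.

Since $(0,1]\times\mathcal E_{\rm GNEP}\subseteq\mathcal A$, property (10) also shows that $\mathcal E_{\rm GNEP}$ is closed. Proposition 5.1 and Lemma 6.1 yield a residual $R^*$ in polynomial time. Let $(W,H)$ be this gadget, with output $u_1$.

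Let $(x,\Lambda,p,u)\in\mathcal E_{\rm NEP}$. By Lemma 6.2, $\varepsilon\in R^*(x)$. Suppose that $x\notin\mathcal E_{\rm GNEP}$, so that $\varepsilon>0$. For $z\in X^\nu\cap K^\nu(x^{-\nu})$, optimality of player $\nu$ gives

$$\varepsilon\theta_\nu(x)+\langle\Lambda_\nu,G_\nu(x)\rangle\le\varepsilon\theta_\nu(z,x^{-\nu})+\langle\Lambda_\nu,G_\nu(z,x^{-\nu})\rangle\le\varepsilon\theta_\nu(z,x^{-\nu}).$$

Moreover, $\Lambda_\nu$ maximizes $\langle\cdot,G_\nu(x)\rangle$ over $U_{m_\nu}$. Thus $(\varepsilon,x)\in\mathcal A$, which contradicts Lemma 6.1.

Conversely, let $x\in\mathcal E_{\rm GNEP}$. Choose any state $u$ of $R^*$ at $x$, choose $p$ by Lemma 6.2, and set all $\Lambda_\nu=0$. Then $\varepsilon=0$, so the first $N$ players have zero objectives. The choice $\Lambda_\nu=0$ is optimal because $G_\nu(x)\preceq0$. Hence $(x,0,p,u)\in\mathcal E_{\rm NEP}$. □

**Corollary 6.1.** *Under the assumptions of Theorem 6.1, one extra player suffices if $N\ge2$.*

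*Proof.* Add a variable $e\in[0,1]$ with component $e-u_1$ to the gadget, so that $e=u_1$ in every state. Remove player $N+2$. Give $e$ to player 2 and the other gadget variables to player 1, and add the corresponding linear terms to their objectives. Player 1 uses $e$ as her weight, and all other original players use $u_1$.

No player controls her own weight. The problems of players 1 and 2 therefore separate into the problems considered above, and the same proof applies. □

**Remark 6.1.** If the $G_\nu$ are diagonal, the $\Lambda_\nu$ can be restricted to diagonal matrices. The extra players then solve linear problems over boxes, and player $\nu$ minimizes a nonnegative combination of her original objective and constraint functions. As in Lefebvre et al. (2025), linear players remain linear and convex quadratic players remain convex quadratic.

## 7. Excursus: Quasi-Variational Inequalities and FIXP

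**Theorem 7.1.** *Consider the QVI (1) with convex rational polynomial data as in Section 2. Suppose that $x\mapsto X\cap K(x)$ has non-empty values and is lower semicontinuous on $X$. One can compute in polynomial time a VI over a box, with a rational polynomial operator, whose solution set projects onto $\mathrm{SOL}(1)$.*

*Proof.* Let $G$ take values in $\mathbb S^m$. Let $\mathcal A$ consist of the $(\varepsilon,x)\in(0,1]\times X$ such that

$$\langle\Lambda,G(x,x)\rangle\le\varepsilon F(x)^\top(y-x)\quad\text{for all }\Lambda\in U_m,\ y\in X\cap K(x).$$

As in Theorem 6.1, non-emptiness gives feasibility of limit points as $\varepsilon\to0$, and lower semicontinuity with $\Lambda=0$ gives their optimality. So (10) holds for $\mathrm{SOL}(1)$, this set is closed, and we obtain $R^*$.

Combine $R^*$ and Lemma 5.1 into a gadget $(W,H)$. Its outputs are all pairs $(\varepsilon,\Lambda)$ in which $\varepsilon\in R^*(x)$ and $\Lambda$ maximizes $\langle\cdot,G(x,x)\rangle$ over $U_m$. Consider the VI over $X\times W$ with operator

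$$\Big(\varepsilon F(x)+\nabla_y\langle\Lambda,G(x,y)\rangle\big|_{y=x},\ \ H(x,u)\Big).\tag{12}$$

At a solution, convexity gives, for every $y\in X\cap K(x)$,

$$0\le\varepsilon F(x)^\top(y-x)+\langle\Lambda,G(x,y)-G(x,x)\rangle\le\varepsilon F(x)^\top(y-x)-\langle\Lambda,G(x,x)\rangle.$$

If $x\notin\mathrm{SOL}(1)$, then $\varepsilon>0$ and $(\varepsilon,x)\in\mathcal A$, a contradiction. Conversely, each $x\in\mathrm{SOL}(1)$ extends to a solution with $\varepsilon=0$ and $\Lambda=0$.

This proves the theorem if $X$ is a box. Otherwise, regard (12) as a QVI on the box $[-1,1]^n\times W$, with the constant constraint map defined by $B(y)\preceq0$. Applying the construction a second time completes the proof. □

A GNEP is *jointly convex* if all $G_\nu$ equal one map $G$ that is convex in $x$, and the set $\bar X=\{x\in X:G(x)\preceq0\}$ is non-empty. Such a game need not satisfy Assumption 2.1.

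**Corollary 7.1.** *Under the Standing Assumption, computing an exact equilibrium is FIXP-complete both for GNEPs that satisfy Assumption 2.1 and for jointly convex GNEPs. The same holds for solving the QVIs of Theorem 7.1.*

*Proof.* The solutions of a VI with polynomial operator $H$ over a box $W$ are the fixed points of $u\mapsto\Pi_W(u-H(u))$, where $\Pi_W$ is the projection onto $W$. This map is a circuit over $\{+,-,\times,\max,\min\}$. Theorem 7.1 thus gives membership for QVIs and for GNEPs under Assumption 2.1.

In the jointly convex case, apply Theorem 7.1 to the VI with operator $F=(\nabla_{x^\nu}\theta_\nu)_\nu$ over $\bar X$. Each solution is an equilibrium, as one sees by testing with points $(z,x^{-\nu})\in\bar X$.

All three classes contain the mixed extensions of three-player finite games, which are FIXP-hard (Etessami and Yannakakis 2010). □

## 8. General Convex Problems

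We now drop Assumption 2.1 and determine exactly when a reduction exists.

**Theorem 8.1.** *Under the Standing Assumption, the following are equivalent.*

*(i) The GNEP has an equivalent compact convex NEP.*

*(ii) The set $\mathcal E_{\rm GNEP}$ is non-empty and closed.*

*If they hold, there is an equivalent two-player NEP with polynomial objectives in which both players solve linear problems over boxes. It can be computed in polynomial time, except for $n$ real coefficients that may be set to any $\bar x\in\mathcal E_{\rm GNEP}$. If the game is also jointly convex, these coefficients are not needed.*

*Proof.* A compact convex NEP has a non-empty compact equilibrium set (Debreu 1952). So (i) implies (ii).

Assume (ii). Let $r$ be the output of the residual from Proposition 5.1. Make $x\in[-1,1]^n$ a state variable with components $r\,(x-\bar x)$. In a state with $x\notin\mathcal E_{\rm GNEP}$, we would have $r>0$ and hence $x=\bar x$, a contradiction. Every $x\in\mathcal E_{\rm GNEP}$ extends to a state, since then $r=0$. Lemma 6.2 turns this VI into the claimed game.

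In the jointly convex case, the proof of Corollary 7.1 provides a rational gadget without inputs whose outputs are equilibria. Use its output in place of $\bar x$. □

Closedness can fail even if every player always has a feasible linear problem.

**Example 8.1.** Let $x_1,x_2\in[0,1]$. Player 1 maximizes $x_1$ subject to $x_1x_2\le0$, and player 2 has a constant objective. Then

$$\mathcal E_{\rm GNEP}=\{(1,0)\}\cup\big(\{0\}\times(0,1]\big).$$

No compact convex NEP, of any size, is equivalent to this game.

The dependence on $\bar x$ in Theorem 8.1 is unlikely to be removable in general. Recall that $\exists\mathbb R$ is the class of problems reducible in polynomial time to the existential theory of the reals.

**Proposition 8.1.** *Suppose that a polynomial-time algorithm maps every GNEP satisfying the Standing Assumption and (ii) to a rational polynomial VI over a box whose solutions project onto $\mathcal E_{\rm GNEP}$. Then $\mathrm{coNP}\subseteq\exists\mathbb R$.*

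*Proof.* Take a formula in conjunctive normal form with $k$ variables. Player 1 chooses $x\in[0,1]^k$ with a constant objective, subject to the usual linear clause inequalities and to $y\le0$. We treat all of these as coupling constraints. Player 2 maximizes $\sum_iy_i$ over $y\in[0,1]^k$ subject to $y_i\le x_i$ and $y_i\le1-x_i$. The equilibria are the points $(x,0)$ in which $x$ is a satisfying assignment.

Run the algorithm for its time bound. If it returns no VI of the required format, the formula is unsatisfiable. Otherwise, the returned VI has a solution. The formula is then unsatisfiable if and only if some solution has an $x$-part that is not a satisfying assignment. This is an existential sentence over the reals of polynomial length. □

## 9. Conclusion

For bounded convex games with rational polynomial data, Debreu's existence hypothesis already yields a polynomial-time reduction to an NEP that preserves all equilibria. Constraint qualifications become unnecessary once the penalty parameter is chosen inside the game. Beyond Debreu's class, the only obstructions to an equivalent compact convex NEP are an empty or non-closed equilibrium set.

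Two questions remain. Our optimality test uses that the constraints are polynomial and convex on the whole space. We do not know whether a reduction of polynomial size exists for all convex constraints given by arithmetic circuits with maximum gates. Moreover, the exponents in (5) come from general bounds for quantifier elimination. Structured classes of games may admit exponents small enough for numerical use.
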